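\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Loopy Belief Propagation as a Polynomial-Time Algorithm\\ on Attractive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loopy belief propagation (BP) approximates the marginals of a graphical model by updating messages until they stop changing. Known bounds on how long this takes need weak interactions, a special graph, or restrictions on the initial messages. In this work, we remove all of these assumptions for binary attractive models. If each step updates one of the $n$ messages, chosen uniformly at random, then the average residual falls to $\epsilon$ within $2n^2/\epsilon^2$ updates in expectation. This holds for every graph, all interaction strengths, all external fields and every initialization. With messages of fixed precision, BP halts exactly, and its worst-case expected number of updates is $\Theta(n^3)$. The upper bounds follow from one inequality for random coordinate updates of an arbitrary monotone map, and the resulting rate is optimal for that class. The same inequality shows that random best responses reach an exact Nash equilibrium in polynomial time in every finite game with ordered actions and strategic complementarities. Finally, we show that sampling with replacement matters: in such games, random reshuffling can take exponential time.
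\end{abstract}

\section{Introduction}

Belief propagation (BP) is a message-passing method for inference in graphical models \citep{pearl1988}. It is exact on trees, and on graphs with cycles its fixed points correspond to stationary points of the Bethe free energy \citep{yedidia2005}. An implementation recomputes the messages in some order and stops once recomputing them has little effect. On a graph with cycles this may never happen, and the order of the updates makes a large difference \citep{elidan2006}. Deciding when BP stops, and how soon, is a long-standing question in approximate inference.

Attractive models, in which neighboring variables prefer to agree, are a central case. They include the ferromagnetic Ising model and the standard models for binary image segmentation, where the data supply external fields of both signs. With strong interactions BP can have many fixed points, so arguments based on contraction do not apply. The rates known in this regime assume that the fields have a common sign and that the initial messages lean the same way \citep{dembo2010,koehler2019}. They rest on runs in which all messages move in one direction. With mixed fields and uniform initial messages, or after a warm start, some messages rise while others fall. To our knowledge, no polynomial bound was known for such runs.

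In this work, we prove a polynomial bound for every initialization when the message to update is sampled at random. The only property of BP that we use is that raising the incoming messages cannot lower an outgoing one. Under a deterministic schedule this property allows waves of rising and falling messages to chase each other forever. Under a random schedule, we show that such waves force the final state to depend on the timing of updates throughout the run. A bounded quantity can absorb only a limited amount of this randomness, so the waves must fade.

Since the argument applies to every monotone map, it also settles the corresponding question for learning in games. With strategic complementarities, random best responses were known to reach an equilibrium eventually \citep{kukushkin2005}, but that argument gives only an exponential bound on the time. \textbf{Our contributions} are as follows.
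\begin{itemize}[leftmargin=*]
\item For every monotone map on $[0,1]^n$ and every starting point, we show that each coordinate has expected residual at most $\frac12\sqrt{n/T}$ after $T$ epochs of random updates. On a finite grid of height $H$, an exact fixed point is reached within $2H^2$ epochs in expectation (Section~\ref{sec:setup}).
\item We deduce that BP meets its stopping rule in polynomial time on every binary attractive model. The bound depends only on the number of messages and the tolerance. At fixed precision we give a matching lower bound (Section~\ref{sec:bp}).
\item We prove polynomial bounds for random best responses in all finite games with ordered actions and strategic complementarities, and for randomized gradient play in smooth non-concave games with complementarities. We need no potential function, genericity assumption or perturbation of the payoffs (Section~\ref{sec:games}).
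\item We show that the rate $\sqrt{n/T}$ is optimal for monotone maps, and that using a fresh random permutation in each epoch can be exponentially slower than independent sampling (Section~\ref{sec:limits}).
\end{itemize}

\section{Related work}

\paragraph{Convergence of belief propagation.}
\citet{tatikonda2002}, \citet{ihler2005} and \citet{mooij2007} give conditions for convergence from every initialization. Their conditions force the fixed point to be unique. For ferromagnetic Ising models at any temperature, \citet{dembo2010} prove exponential convergence when the field is strictly positive and the initial messages lean in its direction. Their constants depend on the field, the temperature and the degree.

The closest work is that of \citet{koehler2019}. For nonnegative fields and the all-ones initialization, he shows that BP approaches the global optimum of the Bethe free energy at a polynomial rate. \citet{chen2021} study the analogous question for generalized BP. These results identify the limit, which we cannot do because in our setting it depends on the initialization. We instead allow arbitrary fields, arbitrary initial messages and attractive factors of any arity. Other algorithms solve the Bethe problem in polynomial time on sparse graphs \citep{shin2012} or on attractive pairwise models \citep{weller2014}. Our subject is the BP iteration itself.

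\paragraph{Learning with strategic complementarities.}
Best responses started from the smallest or largest profile move monotonically to an equilibrium \citep{topkis1979}. From other profiles, adaptive play is eventually confined between the extreme equilibria \citep{milgrom1990}, and some best-response path ends at an equilibrium \citep{kukushkin2005}. The existence of short paths does not in general make a random path short, as two-sided matching shows \citep{ackermann2011}. Building on the theory of cooperative systems \citep{hirsch1985}, \citet{hofbauer2002} and \citet{benaim2012} prove asymptotic convergence of stochastic fictitious play, without polynomial time bounds. \citet{etessami2020} study the centralized computation of equilibria in these games.

\paragraph{Asynchronous monotone networks.}
For monotone Boolean networks, \citet{aracena2020} construct one deterministic sequence of $O(n^3)$ updates that always ends at a fixed point. We show that uniformly random updates achieve the same order in expectation. \citet{fates2006} classify the convergence times of a family of elementary cellular automata under random updates. Their shift rule takes $\Theta(n^3)$ updates, and it is the example behind our lower bound for BP. For parallel majority updates on a directed graph, deciding convergence is PSPACE-complete \citep{chistikov2020}.

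Our proof uses the semigroup interpolation behind the reverse Poincar\'e inequality \citep[Chapter~4]{bakry2014}. Its Cauchy--Schwarz step parallels the bound $\sqrt n$ on the total influence of a monotone Boolean function \citep{odonnell2014}. Treating upward and downward moves separately is familiar from the path constructions above. The new ingredient is that the commutator of these two kinds of moves has a sign. This takes the place of the usual curvature condition.

\section{Problem Formulation and Preliminaries}
\label{sec:setup}

We begin with attractive models and the BP update. We then describe random updates of a general monotone map and state the two theorems on which the later sections rest. All proofs are in the appendix.

\subsection{Inference Problem Formulation}

Consider a distribution on $\{0,1\}^V$ of the form
\[
p(\sigma)\propto\prod_a\psi_a(\sigma_{\partial a}),
\]
where each factor $\psi_a$ is a positive function of the variables in a set $\partial a\subseteq V$.

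\paragraph{Attractive models.}
The model is \emph{attractive} if every factor is log-supermodular, that is,
\[
\psi_a(\sigma\vee\sigma')\,\psi_a(\sigma\wedge\sigma')\ge\psi_a(\sigma)\,\psi_a(\sigma')
\qquad\text{for all }\sigma,\sigma'\in\{0,1\}^{\partial a}.
\]
Every factor on a single variable satisfies this condition. In particular, the class contains all Ising models with nonnegative couplings and arbitrary external fields.

\paragraph{Messages.}
For each factor $a$ and each $v\in\partial a$, BP stores a message $x_{a\to v}\in(0,1)$, the weight that $a$ assigns to $\sigma_v=1$. Let $n$ be the number of messages. Write $x_{a\to v}(1)=x_{a\to v}$ and $x_{a\to v}(0)=1-x_{a\to v}$. The sum-product update replaces $x_{a\to v}$ by
\begin{equation}
F_{a\to v}(x)=\frac{Z_1}{Z_0+Z_1},
\qquad
Z_s=\sum_{\substack{\sigma\in\{0,1\}^{\partial a}\\ \sigma_v=s}}\psi_a(\sigma)
\prod_{u\in\partial a\setminus\{v\}}\ \prod_{\substack{b\ne a\\ u\in\partial b}}x_{b\to u}(\sigma_u).
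\label{eq:bp}
\end{equation}

\paragraph{Stopping rule.}
The \emph{residual} of message $i$ is $r_i(x)=|F_i(x)-x_i|$, the amount by which an update would change it. BP is stopped when the average or the largest residual is at most a given tolerance.

\subsection{BP as a Monotone Dynamic with Random Updates}

Let $\calX=\calX_1\times\dots\times\calX_n$, where each $\calX_i$ is a nonempty set of real numbers. We order $\calX$ coordinatewise.

\begin{definition}[Monotone map]
A map $F:\calX\to\calX$ is monotone if $x\le y$ implies $F(x)\le F(y)$. Coordinate $i$ is \emph{unstable} at $x$ if its residual $r_i(x)=|F_i(x)-x_i|$ is positive. A point with no unstable coordinate is a \emph{fixed point}.
\end{definition}

We do not assume that $F$ is continuous, and $F_i$ may depend on $x_i$. Algorithm~\ref{alg:random} describes the dynamic.

\begin{algorithm}[ht]
\caption{Random updates}
\label{alg:random}
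\begin{algorithmic}
\STATE {\bfseries Input:} a map $F:\calX\to\calX$ and a starting point $x\in\calX$.
\LOOP
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past.
\STATE Set $x_i\leftarrow F_i(x)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We place the updates at the times of a Poisson process of rate $n$ and write $X_t$ for the state at time $t$. Equivalently, every coordinate is updated by its own independent clock of rate one. A unit of time is called an \emph{epoch}. The expected number of updates up to a stopping time $\tau$ is $n\,\E\tau$, so bounds in epochs translate directly into bounds for Algorithm~\ref{alg:random}.

\begin{theorem}[Decay of the residual]
\label{thm:residual}
Let $F$ be monotone on $\calX\subseteq[0,1]^n$. For every starting point, every coordinate $i$ and every $T>0$,
\[
\E\,r_i(X_T)\le\frac12\sqrt{\frac nT}.
\]
The first time at which the average residual is at most $\epsilon$ has expectation at most $2n/\epsilon^2$.
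\end{theorem}

Informally, the reason is that an upward move gains from being early. If it comes before a downward move, then it is computed at a higher state, and it also weakens the downward move. Hence an extra upward update, inserted at any earlier time, raises the expected final state at least as much as one inserted at the end. The same holds for downward updates with the signs reversed. So if coordinate $i$ still has expected residual $r$ at time $T$, the randomness of \emph{every} earlier epoch contributes at least $r^2/n$ to the variance of its final value. That variance is at most $1/4$, which gives $Tr^2/n\le1/4$.

The factor $n$ in this calculation is really the expected number of unstable coordinates. On a finite grid that number is controlled by the residual itself, and the estimate improves.

\begin{theorem}[Convergence to an exact fixed point]
\label{thm:exact}
Let $F$ be monotone on a finite set $\calX$, and let $H=\sum_i(|\calX_i|-1)$. For every starting point and every $T>0$, the expected number of unstable coordinates at time $T$ is at most $H^2/(2T)$. The time $\tau$ needed to reach a fixed point satisfies
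\[
\Pr[\tau>jH^2]\le2^{-j}\quad(j=1,2,\dots),\qquad \E\tau\le2H^2.
\]
The expected number of updates that change the state is at most $H^2(1+\ln 2n)$.
\end{theorem}

\begin{remark}[Deterministic schedules can cycle]
\label{rem:cycle}
Let $F(x_1,x_2,x_3)=(x_3,x_1,x_2)$ on $\{0,1\}^3$. Parallel updates rotate the state forever. Sweeps in the order $3,2,1$ alternate between $(0,1,0)$ and $(1,0,1)$. In particular, a monotone map need not have a potential that decreases with every change of state.
\end{remark}

\section{Random Updates in Belief Propagation}
\label{sec:bp}

We now apply the two theorems to inference. We treat exact messages first and messages of finite precision second. We then extend the result to max-product.

\subsection{Convergence with Exact Messages}

Raising an incoming message adds a positive field to one variable of a factor. In an attractive model this can only raise the marginals of the factor's other variables. The following fact is well known.

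\begin{lemma}[BP is monotone]
\label{lem:bp}
For an attractive model, the map $F$ in \eqref{eq:bp} is monotone on $(0,1)^n$.
\end{lemma}

\begin{corollary}[Polynomial time for BP]
\label{cor:bp}
Run BP with random updates on any attractive model, from any initial messages. The expected number of updates until the average residual is at most $\epsilon$ is at most $2n^2/\epsilon^2$. The expected number until the sum of all residuals, and hence the largest one, is at most $\epsilon$ is at most $2n^4/\epsilon^2$.
\end{corollary}

These bounds do not deteriorate at a phase transition or as the temperature tends to zero. For pairwise models, or factors given as tables, each update takes polynomially many arithmetic operations. Damping is allowed but not needed. For $\alpha\in(0,1]$ the map $(1-\alpha)x+\alpha F(x)$ is monotone, so the same bounds hold with $\alpha\epsilon$ in place of $\epsilon$.

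\subsection{Termination with Finite Precision}

Suppose that messages are stored on the grid $Q=\{(2l-1)/(2q):l=1,\dots,q\}$, where $q\ge2$. \emph{Rounded BP} computes \eqref{eq:bp} and rounds the result to the nearest point of $Q$, with ties rounded down. At a fixed point of rounded BP, every true residual is at most $1/(2q)$. Rounding preserves monotonicity, so Theorem~\ref{thm:exact} applies. A single cycle with strong couplings shows that the dependence on $n$ is correct.

\begin{theorem}[Worst-case time at fixed precision]
\label{thm:rounded}
On every attractive model and from every point of $Q^n$, rounded BP with random updates reaches a fixed point within $2n^3(q-1)^2$ updates in expectation.

Conversely, for every $q\ge2$ and every $n\ge8$ divisible by four, there are an attractive model with $n$ messages and an initialization for which the expectation is $n^3/32$. For the same values of $n$, BP without rounding can need $n^3/33$ updates in expectation to bring its largest residual down to $1/2$.
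\end{theorem}

\subsection{Extension: max-product}

Max-product replaces the sum in \eqref{eq:bp} by a maximum. If the log-potentials and the initial log-odds of the messages are integers, then the log-odds remain integers. Exact termination then needs no rounding.

\begin{corollary}[Termination of max-product]
\label{cor:max}
Consider an attractive model in which every $\ln\psi_a$ takes values in $\{0,1,\dots,W\}$. Start from any messages whose log-odds are integers in $[-W,W]$, for instance the uniform messages. Then max-product with random updates reaches an exact fixed point within $8n^3W^2$ updates in expectation.
\end{corollary}

\section{Random Updates in Games with Complementarities}
\label{sec:games}

So far the coordinates have been messages. In this section they are the actions of $n$ players, and an update lets one randomly chosen player revise her action. She needs to know only her own payoff function and the current profile.

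\subsection{Best Responses in Finite Games}

Player $i$ has a finite action set $\calX_i\subset\mathbb R$ and a payoff function $u_i$. We say that the game has \emph{strategic complementarities} if, whenever $a'>a$ and $y'\ge y$,
\begin{equation}
u_i(a',y)\ge u_i(a,y)\quad\Longrightarrow\quad u_i(a',y')\ge u_i(a,y').
\label{eq:crossing}
\end{equation}
Here $y$ and $y'$ are profiles of the other players. This ordinal condition holds in every supermodular game, and more generally under the single-crossing property of \citet{milgrom1994}. A revising player chooses her largest best response.

\begin{corollary}[Convergence to a Nash equilibrium]
\label{cor:games}
Consider a game with strategic complementarities in which each of $n$ players has at most $m$ actions. From every initial profile, random best responses reach a pure Nash equilibrium within $2n^3(m-1)^2$ revisions in expectation. For $m=2$, the worst-case expectation is $\Theta(n^3)$.
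\end{corollary}

\paragraph{Example: threshold networks.}
Let $F_i(x)=\1\{\sum_jw_{ij}x_j\ge\theta_i\}$ on $\{0,1\}^n$, with $w_{ij}\ge0$. This covers majority dynamics on directed graphs and Hopfield-type networks with excitatory weights. The weights may be asymmetric, so there need not be an energy function, and they may be arbitrarily large. Theorem~\ref{thm:exact} gives a stable state after $O(n^2\log n)$ flips in expectation.

\subsection{Gradient Play in Smooth Games}

Now let each action set be $[0,1]$ and each payoff be twice continuously differentiable. Assume that $\partial_j\partial_iu_i\ge0$ for $j\ne i$, and that $\partial_i^2u_i\ge-\ell$ for some $\ell>0$. The payoffs need not be concave. A revising player takes the projected gradient step
\[
F_i(x)=\Pi_{[0,1]}\bigl(x_i+\partial_iu_i(x)/\ell\bigr).
\]
The gradient mapping $G(x)=\ell(F(x)-x)$ vanishes exactly when every player satisfies her first-order optimality condition.

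\begin{corollary}[Last-iterate rate for gradient play]
\label{cor:gradient}
From every initial profile, gradient play with random updates satisfies $\E|G_i(X_T)|\le\frac\ell2\sqrt{n/T}$ for every player $i$ and every $T>0$.
\end{corollary}

\section{Limits of Random Updates}
\label{sec:limits}

We finally ask whether monotonicity can give more. We look first at the rate and then at the way in which coordinates are sampled.

\subsection{Optimality of the Rate}

The sum of a steadily rising coordinate and a steadily falling one is a random walk, because their clocks fluctuate. A coordinate that follows the majority of the signs of many such walks is disturbed as often as Theorem~\ref{thm:residual} permits.

\begin{theorem}[Matching lower bound]
\label{thm:rate}
There are constants $c,C>0$ with the following property. For every $n=3k$ with $k$ odd, there are a monotone map on a product set $\calX\subseteq[0,1]^n$ and a starting point such that
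\[
\frac1n\sum_{i=1}^n\E\,r_i(X_T)\ge c\sqrt{\frac nT}\qquad\text{for all }T\ge Cn^2.
\]
\end{theorem}

\subsection{Sampling without Replacement}

\emph{Random reshuffling} proceeds in sweeps. Each sweep updates every coordinate once, in a fresh uniformly random order. It is often used in place of independent sampling, but here the two differ sharply. The ends of the sweeps act as a common clock, and a rising wave and a falling wave can both lock onto it. The distance between the waves then stops diffusing, and they do not meet.

\begin{theorem}[Reshuffling can take exponential time]
\label{thm:shuffle}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ divisible by $12$. There are an $n$-player supermodular game with two actions per player and an initial profile from which, with probability at least $1-e^{-cn}$, reshuffled best responses do not reach a Nash equilibrium within $e^{cn}$ sweeps.
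\end{theorem}

In the same game, independent sampling needs at most $2n^2$ epochs in expectation.

\section{Discussion}

We have shown that random coordinate updates find approximate fixed points of every monotone map on $[0,1]^n$ in polynomial time, and exact fixed points on finite grids. This bounds the running time of BP on all binary attractive models and of best-response learning under strategic complementarities. In both cases the initialization is arbitrary.

Our guarantees have limits. For exact messages we bound the residual, which is the quantity that the stopping rule tests. We do not bound the distance to an exact fixed point or the error of the marginals, and the point reached need not optimize the Bethe free energy. Theorems~\ref{thm:rate} and~\ref{thm:shuffle} concern general monotone maps and games. It remains open whether BP itself needs $\epsilon^{-2}$ time, and whether it can be exponentially slow under reshuffling. Our proof also requires each update to move purely up or purely down. It therefore does not cover updates of whole vector-valued messages, which arise for variables with more than two labels.

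\begin{thebibliography}{99}
\small

\bibitem[Ackermann et~al.(2011)]{ackermann2011}
H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking. Uncoordinated two-sided matching markets. \emph{SIAM Journal on Computing}, 2011.

\bibitem[Aracena et~al.(2020)]{aracena2020}
J.~Aracena, M.~Gadouleau, A.~Richard, and L.~Salinas. Fixing monotone Boolean networks asynchronously. \emph{Information and Computation}, 2020.

\bibitem[Bakry et~al.(2014)]{bakry2014}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bena\"im and Faure(2012)]{benaim2012}
M.~Bena\"im and M.~Faure. Stochastic approximation, cooperative dynamics and supermodular games. \emph{Annals of Applied Probability}, 2012. arXiv:1001.4871.

\bibitem[Chen and Vasal(2021)]{chen2021}
Y.~Chen and D.~Vasal. Convergence of generalized belief propagation algorithm on graphs with motifs. arXiv:2112.06087, 2021.

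\bibitem[Chistikov et~al.(2020)]{chistikov2020}
D.~Chistikov, G.~Lisowski, M.~Paterson, and P.~Turrini. Convergence of opinion diffusion is PSPACE-complete. In \emph{AAAI}, 2020.

\bibitem[Dembo and Montanari(2010)]{dembo2010}
A.~Dembo and A.~Montanari. Ising models on locally tree-like graphs. \emph{Annals of Applied Probability}, 2010.

\bibitem[Elidan et~al.(2006)]{elidan2006}
G.~Elidan, I.~McGraw, and D.~Koller. Residual belief propagation: Informed scheduling for asynchronous message passing. In \emph{UAI}, 2006.

\bibitem[Etessami et~al.(2020)]{etessami2020}
K.~Etessami, C.~Papadimitriou, A.~Rubinstein, and M.~Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In \emph{ITCS}, 2020. arXiv:1909.03210.

\bibitem[Fat\`es et~al.(2006)]{fates2006}
N.~Fat\`es, M.~Morvan, N.~Schabanel, and \'E.~Thierry. Fully asynchronous behavior of double-quiescent elementary cellular automata. \emph{Theoretical Computer Science}, 2006.

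\bibitem[Fortuin et~al.(1971)]{fortuin1971}
C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre. Correlation inequalities on some partially ordered sets. \emph{Communications in Mathematical Physics}, 1971.

\bibitem[Hirsch(1985)]{hirsch1985}
M.~W. Hirsch. Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. \emph{SIAM Journal on Mathematical Analysis}, 1985.

\bibitem[Hofbauer and Sandholm(2002)]{hofbauer2002}
J.~Hofbauer and W.~H. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica}, 2002.

\bibitem[Ihler et~al.(2005)]{ihler2005}
A.~T. Ihler, J.~W. Fisher, and A.~S. Willsky. Loopy belief propagation: Convergence and effects of message errors. \emph{Journal of Machine Learning Research}, 2005.

\bibitem[Koehler(2019)]{koehler2019}
F.~Koehler. Fast convergence of belief propagation to global optima: Beyond correlation decay. In \emph{NeurIPS}, 2019. arXiv:1905.09992.

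\bibitem[Kukushkin et~al.(2005)]{kukushkin2005}
N.~S. Kukushkin, S.~Takahashi, and T.~Yamamori. Improvement dynamics in games with strategic complementarities. \emph{International Journal of Game Theory}, 2005.

\bibitem[Milgrom and Roberts(1990)]{milgrom1990}
P.~Milgrom and J.~Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 1990.

\bibitem[Milgrom and Shannon(1994)]{milgrom1994}
P.~Milgrom and C.~Shannon. Monotone comparative statics. \emph{Econometrica}, 1994.

\bibitem[Mooij and Kappen(2007)]{mooij2007}
J.~M. Mooij and H.~J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. \emph{IEEE Transactions on Information Theory}, 2007.

\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pearl(1988)]{pearl1988}
J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

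\bibitem[Shin(2012)]{shin2012}
J.~Shin. Complexity of Bethe approximation. In \emph{AISTATS}, 2012.

\bibitem[Tatikonda and Jordan(2002)]{tatikonda2002}
S.~Tatikonda and M.~I. Jordan. Loopy belief propagation and Gibbs measures. In \emph{UAI}, 2002.

\bibitem[Topkis(1979)]{topkis1979}
D.~M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization}, 1979.

\bibitem[Weller and Jebara(2014)]{weller2014}
A.~Weller and T.~Jebara. Approximating the Bethe partition function. In \emph{UAI}, 2014.

\bibitem[Yedidia et~al.(2005)]{yedidia2005}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Transactions on Information Theory}, 2005.

\end{thebibliography}

\newpage
\appendix

\section{Appendix: Random Updates of a Monotone Map}

Fix a monotone map $F$. For each $i$ we define three maps of $\calX$ that change only coordinate $i$. They are the full update, its upward part and its downward part:
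\[
(S_ix)_i=F_i(x),\qquad (U_ix)_i=\max\{x_i,F_i(x)\},\qquad (D_ix)_i=\min\{x_i,F_i(x)\}.
\]
The map $S_i$ is monotone, and $D_ix\le x\le U_ix$. One of $U_ix$ and $D_ix$ equals $S_ix$, and the other equals $x$.

First, we compare the two orders in which an upward and a downward update can be made.

\begin{lemma}[Exchange of updates]
\label{lem:exchange}
For all $i$, $j$ and $x$, we have $D_j(U_ix)\ge U_i(D_jx)$.
\end{lemma}

\begin{proof}
Suppose that $i\ne j$. Both sides agree with $x$ outside coordinates $i$ and $j$. Since $D_jx\le x\le U_ix$ and $F$ is monotone,
\begin{align*}
(D_jU_ix)_i&=\max\{x_i,F_i(x)\}\ \ge\ \max\{x_i,F_i(D_jx)\}=(U_iD_jx)_i,\\
(D_jU_ix)_j&=\min\{x_j,F_j(U_ix)\}\ \ge\ \min\{x_j,F_j(x)\}=(U_iD_jx)_j.
\end{align*}
Now suppose that $i=j$ and $F_i(x)\ge x_i$. Then $D_ix=x$, so the right side is $U_ix$. Also $F_i(U_ix)\ge F_i(x)=(U_ix)_i$, so $D_i$ fixes $U_ix$ and the left side is $U_ix$ too. If $F_i(x)\le x_i$, the same argument shows that both sides equal $D_ix$.
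\end{proof}

Next, we express this in terms of operators on bounded functions $f:\calX\to\mathbb R$. Let
\[
L^+f(x)=\sum_i\bigl(f(U_ix)-f(x)\bigr),\qquad
L^-f(x)=\sum_i\bigl(f(D_ix)-f(x)\bigr),
\]
and put $L=L^++L^-$ and $M=L^+-L^-$. Then $Lf(x)=\sum_i(f(S_ix)-f(x))$ is the generator of the process, and
\[
P_tf(x):=\E[f(X_t)\mid X_0=x]=e^{tL}f(x).
\]
These operators are bounded in the supremum norm, which justifies the differentiations below. Only countably many states can be reached from a given start, so no measurability assumption is needed.

Call $f$ \emph{increasing} if $x\le y$ implies $f(x)\le f(y)$. If $f$ is increasing, then so is $P_tf$. Indeed, two runs that use the same clocks stay ordered because every $S_i$ is monotone. For increasing $f$ we also have
\begin{equation}
Mf(x)=\sum_i\bigl(f(U_ix)-f(D_ix)\bigr)=\sum_i|f(S_ix)-f(x)|.
\label{eq:M}
\end{equation}

\begin{lemma}[Early updates have at least as much influence]
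\label{lem:early}
Let $f$ be bounded and increasing. For $0\le t\le T$, we have $P_tMP_{T-t}f\ge P_TMf$ pointwise.
\end{lemma}

\begin{proof}
For any bounded $g$,
\begin{align*}
L^+L^-g(x)&=\sum_{i,j}\bigl(g(D_jU_ix)-g(U_ix)-g(D_jx)+g(x)\bigr),\\
L^-L^+g(x)&=\sum_{i,j}\bigl(g(U_iD_jx)-g(D_jx)-g(U_ix)+g(x)\bigr).
\end{align*}
Moreover, $ML-LM=2(L^+L^--L^-L^+)$. If $g$ is increasing, Lemma~\ref{lem:exchange} therefore gives
\[
(ML-LM)g(x)=2\sum_{i,j}\bigl(g(D_jU_ix)-g(U_iD_jx)\bigr)\ge0.
\]
Apply this to $g=P_{T-t}f$. Since $P_t$ preserves nonnegativity,
\[
\frac{d}{dt}\,P_tMP_{T-t}f=-P_t(ML-LM)P_{T-t}f\le0.
\]
Thus the value at $t$ is at least the value at $T$, which is $P_TMf$.
\end{proof}

Finally, we turn influence into variance. Let $N(x)$ be the number of unstable coordinates at $x$. Fix a starting point $x_0$ and put $\rho(t)=\E N(X_t)=P_tN(x_0)$. Both theorems are trivial if $x_0$ is a fixed point, so we assume that it is not. Then $\rho$ is continuous and $e^{-nt}\le\rho(t)\le n$.

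\begin{lemma}[Variance bound]
\label{lem:variance}
For every bounded increasing $f$ and every $T>0$,
\[
\bigl(\E\,Mf(X_T)\bigr)^2\int_0^T\frac{dt}{\rho(t)}\le\Var f(X_T).
\]
\end{lemma}

\begin{proof}
Write $g_t=P_{T-t}f$, and for bounded $g$ let
\[
\Gamma g(x)=\sum_i\bigl(g(S_ix)-g(x)\bigr)^2=L(g^2)(x)-2g(x)Lg(x).
\]
Then $\frac{d}{dt}P_t(g_t^2)=P_t\Gamma g_t$. Integrating from $0$ to $T$ gives
\begin{equation}
\Var f(X_T)=P_T(f^2)(x_0)-\bigl(P_Tf(x_0)\bigr)^2=\int_0^T\E\,\Gamma g_t(X_t)\,dt.
\label{eq:var}
\end{equation}
The function $g_t$ is increasing, and only unstable coordinates contribute to \eqref{eq:M}. By Cauchy--Schwarz, $Mg_t\le\sqrt{N\cdot\Gamma g_t}$ pointwise. Lemma~\ref{lem:early} and a second use of Cauchy--Schwarz give
\[
0\le\E\,Mf(X_T)\le\E\,Mg_t(X_t)\le\sqrt{\rho(t)\;\E\,\Gamma g_t(X_t)}.
\]
Square this inequality, divide by $\rho(t)$, integrate, and apply \eqref{eq:var}.
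\end{proof}

\paragraph{Proof of Theorem~\ref{thm:residual}.}
Take $f(x)=x_i$. By \eqref{eq:M}, $Mf=r_i$. Since $f$ has values in $[0,1]$, its variance is at most $1/4$. As $\rho\le n$, Lemma~\ref{lem:variance} gives $(\E\,r_i(X_T))^2\,T/n\le1/4$. This is the first claim.

Let $T=n/\epsilon^2$. The average residual at time $T$ has expectation at most $\epsilon/2$, so it exceeds $\epsilon$ with probability at most $1/2$. This holds from every starting point. By the Markov property, the hitting time exceeds $jT$ with probability at most $2^{-j}$. Its expectation is therefore at most $T\sum_{j\ge0}2^{-j}=2T$. \qed

\paragraph{Proof of Theorem~\ref{thm:exact}.}
Relabel each $\calX_i$ as $\{0,\dots,|\calX_i|-1\}$, preserving the order, and take $f(x)=\sum_ix_i$. Then $0\le f\le H$, and $Mf\ge N$ by \eqref{eq:M}. With $I(T)=\int_0^Tdt/\rho(t)$, Lemma~\ref{lem:variance} gives
\begin{equation}
\rho(T)\sqrt{I(T)}\le H/2\qquad\text{for all }T>0.
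\label{eq:self}
\end{equation}
Hence
\[
\frac{d}{dT}\sqrt{I(T)}=\frac{1}{2\rho(T)\sqrt{I(T)}}\ge\frac1H,
\]
and so $\sqrt{I(T)}\ge T/H$. Substituting this into \eqref{eq:self} yields $\rho(T)\le H^2/(2T)$.

If $\tau>T$, then $N(X_T)\ge1$. Thus $\Pr[\tau>H^2]\le\rho(H^2)\le1/2$ from every starting point. The Markov property gives $\Pr[\tau>jH^2]\le2^{-j}$, and hence $\E\tau\le2H^2$.

At state $x$, changes occur at rate $N(x)$. From any starting point, the expected number of changes in an interval of length $H^2$ is therefore at most
\[
\int_0^{H^2}\min\Bigl\{n,\frac{H^2}{2t}\Bigr\}\,dt=\frac{H^2}{2}(1+\ln2n).
\]
The interval that begins at $jH^2$ contributes only if $\tau>jH^2$. Summing over $j\ge0$ proves the last claim. \qed

\section{Appendix: Belief Propagation}

Fix a factor $a$ and a variable $v\in\partial a$. Define $\theta\in\mathbb R^{\partial a}$ by $\theta_v=0$ and
\[
\theta_u=\sum_{\substack{b\ne a\\ u\in\partial b}}\ln\frac{x_{b\to u}}{1-x_{b\to u}}\qquad(u\ne v).
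\]
The vector $\theta$ is a monotone function of the messages.

\paragraph{Proof of Lemma~\ref{lem:bp}.}
Let $\mu_\theta(\sigma)\propto\psi_a(\sigma)e^{\theta\cdot\sigma}$ on $\{0,1\}^{\partial a}$. By \eqref{eq:bp}, $F_{a\to v}(x)=\mu_\theta(\sigma_v=1)$. The derivative of this probability with respect to $\theta_u$ is $\Cov_{\mu_\theta}(\sigma_u,\sigma_v)$. The FKG inequality \citep{fortuin1971} states that any two increasing functions have nonnegative covariance under a log-supermodular distribution on a finite distributive lattice. Since $\mu_\theta$ is log-supermodular, the derivative is nonnegative. \qed

\paragraph{Proof of Corollary~\ref{cor:bp}.}
By Lemma~\ref{lem:bp}, Theorem~\ref{thm:residual} applies. Multiplying its bound on the expected time by $n$ gives the first claim. For the second, use the tolerance $\epsilon/n$. \qed

\paragraph{Proof of Theorem~\ref{thm:rounded}.}
Rounded BP is a monotone map on $Q^n$, and $H=n(q-1)$. The upper bound follows from Theorem~\ref{thm:exact}.

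For the lower bounds, first consider the \emph{copying ring}. It has an even number $k$ of coordinates, indexed modulo $k$, and the update $y_j\leftarrow y_{j-1}$. Start with a high value on an arc of $k/2$ coordinates and a low value on the others. The high coordinates always form an arc. Until its length reaches $0$ or $k$, exactly two coordinates are unstable, and the length increases by one at rate one and decreases by one at rate one. A simple random walk from $k/2$ needs $k^2/4$ steps in expectation to reach $\{0,k\}$. The absorption time $\tau_*$ therefore satisfies
\begin{equation}
\E\tau_*=k^2/8.
\label{eq:ring}
\end{equation}

Now take a cycle of $k=n/2$ variables with no unary factors. Each edge has a factor equal to $1-\eta$ if its endpoints agree and to $\eta$ otherwise, where $0<\eta<1/2$. This model is attractive. Its clockwise and counterclockwise messages evolve separately, and the clockwise update is
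\[
y_j\leftarrow\eta+(1-2\eta)y_{j-1}.
\]
The new value is within $\eta$ of $y_{j-1}$. If $\eta<1/(2q)$, rounded BP is thus exactly a copying ring in each direction. Initialize the clockwise messages as above, and give all counterclockwise messages one common value. By \eqref{eq:ring}, the expected number of updates is $nk^2/8=n^3/32$.

Without rounding, use the values $7/8$ and $1/8$, and couple the clockwise messages with the copying ring through the same clocks. After $R$ updates the two differ by at most $R\eta$ in each coordinate. Let $R_*$ be the number of updates up to time $\tau_*$. It is finite almost surely and does not depend on $\eta$. Before $\tau_*$, some message has residual at least $3/4-(2R_*+1)\eta$. So almost surely, for all small enough $\eta$, the largest residual stays above $1/2$ until $\tau_*$. By Fatou's lemma, the expected stopping time has lower limit at least $n^2/32$ as $\eta\to0$. For some $\eta>0$ it is therefore at least $n^2/33$ epochs, which is $n^3/33$ updates. \qed

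\paragraph{Proof of Corollary~\ref{cor:max}.}
Let $\phi=\ln\psi_a$ and $V_s(\theta)=\max\{\phi(\sigma)+\theta\cdot\sigma:\sigma_v=s\}$. The updated message has log-odds $V_1(\theta)-V_0(\theta)$, which is an integer. It lies in $[-W,W]$, because flipping $\sigma_v$ changes $\phi$ by at most $W$ and does not change $\theta\cdot\sigma$.

To check monotonicity, let $\theta\le\theta'$. Let $\sigma$ attain $V_1(\theta)$ and let $\sigma'$ attain $V_0(\theta')$. Since $\phi$ is supermodular and $(\sigma\vee\sigma')-\sigma'=\sigma-(\sigma\wedge\sigma')\ge0$,
\begin{align*}
V_1(\theta')+V_0(\theta)
&\ge\phi(\sigma\vee\sigma')+\theta'\cdot(\sigma\vee\sigma')+\phi(\sigma\wedge\sigma')+\theta\cdot(\sigma\wedge\sigma')\\
&\ge\phi(\sigma)+\theta\cdot\sigma+\phi(\sigma')+\theta'\cdot\sigma'
=V_1(\theta)+V_0(\theta').
\end{align*}
Thus max-product is a monotone map on $\{-W,\dots,W\}^n$. Apply Theorem~\ref{thm:exact} with $H=2nW$. \qed

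\section{Appendix: Games with Complementarities}

\paragraph{Proof of Corollary~\ref{cor:games}.}
Let $b$ and $b'$ be the largest best responses of player $i$ to profiles $y\le y'$, respectively. Suppose that $b>b'$. Since $u_i(b,y)\ge u_i(b',y)$, condition \eqref{eq:crossing} gives $u_i(b,y')\ge u_i(b',y')$. Then $b$ is a best response to $y'$ that is larger than $b'$, a contradiction. So the map of largest best responses is monotone. Its fixed points are Nash equilibria, and Theorem~\ref{thm:exact} applies with $H\le n(m-1)$.

For the lower bound, let the actions be $0$ and $1$, and let $u_i(x)=x_i(2x_{i-1}-1)$ with indices modulo $n$. Best responses are unique and form the copying ring. By \eqref{eq:ring}, the expected number of revisions is $n^3/8$ for even $n$. For odd $n$, add a player with a dominant action to a ring of $n-1$ players. \qed

\paragraph{Proof of Corollary~\ref{cor:gradient}.}
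All partial derivatives of $x_i+\partial_iu_i(x)/\ell$ are nonnegative, and projection onto $[0,1]$ is nondecreasing. Hence $F$ is monotone. Since $|G_i|=\ell r_i$, the claim follows from Theorem~\ref{thm:residual}. \qed

\section{Appendix: Limits of Random Updates}

Throughout this appendix, $c_1,c_2,\dots$ and $C_1,C_2,\dots$ are positive absolute constants.

\paragraph{Proof of Theorem~\ref{thm:rate}.}
For $j=1,\dots,k$ we use coordinates $y_j,z_j\in\mathbb Z$ and $w_j\in\{0,1\}$, all initially zero. To obtain a subset of $[0,1]^n$, embed $\mathbb Z$ in $(0,1)$ by any strictly increasing map. Put $b_j=\1\{y_j+z_j\ge1\}$. The updates are
\[
y_j\leftarrow y_j+1,\qquad z_j\leftarrow z_j-1,\qquad w_j\leftarrow\operatorname{Majority}(b_1,\dots,b_k).
\]
This map is monotone. The sums $B_j=y_j+z_j$ are independent symmetric simple random walks that jump at total rate two. By the local central limit theorem, for $t\ge1$,
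\[
\Pr[B_j(t)=0]\ge c_1/\sqrt t,\qquad \max_{h\in\mathbb Z}\Pr[B_j(t)=h]\le C_1/\sqrt t.
\]

Let $T\ge4$ and $J=[T-2,T]$. If $B_j(T-2)=h$, then $b_j$ can change during $J$ only if the walk makes at least $|h|$ jumps. The number of jumps during $J$ is Poisson with mean four. Summing over $h$ shows that $b_j$ changes during $J$ with probability $O(1/\sqrt T)$. By the symmetry of the walk, each of the events ``$b_j=0$ throughout $J$'' and ``$b_j=1$ throughout $J$'' has probability at least $\frac12(1-C_2/\sqrt T)$.

Call $j$ \emph{late} if $B_j(T-2)=0$ and the walk makes exactly one jump during $J$, which is upward and occurs after $T-1$. This has probability at least $c_2/\sqrt T$. Let $A_j$ be the event that $j$ is late, all other bits are constant on $J$, and exactly half of those other bits equal one. The events $A_j$ are disjoint. For $T\ge Cn^2$ with $C$ large enough,
\[
\Pr\Bigl[\bigcup_jA_j\Bigr]
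\ge k\,\frac{c_2}{\sqrt T}\binom{k-1}{(k-1)/2}2^{-(k-1)}\Bigl(1-\frac{C_2}{\sqrt T}\Bigr)^{k-1}
\ge c_3\sqrt{\frac kT}.
\]
On this union, the majority is zero throughout $[T-2,T-1]$ and is one at time $T$.

Fix $l$. With probability $(1-e^{-1})e^{-1}$, independently of the walks, the clock of $w_l$ rings in $[T-2,T-1]$ and does not ring in $(T-1,T]$. If this happens together with some $A_j$, then $w_l$ has residual one at time $T$. The coordinates $w_1,\dots,w_k$ make up a third of all coordinates, which proves the theorem. \qed

\paragraph{Proof of Theorem~\ref{thm:shuffle}.}
Divide the players into groups $A_0,\dots,A_{11}$ of equal size, indexed modulo $12$. Let $\theta_g$ equal $1/2$, $1/20$ or $19/20$ when $g\equiv0$, $1$ or $2\pmod 3$, respectively. A player in $A_{g+1}$ earns zero from action $0$. From action $1$ she earns $+1$ if the fraction of ones in $A_g$ is at least $\theta_g$, and $-1$ otherwise. The game is supermodular and best responses are unique. All members of a group have the same best response, which we call the group's \emph{target}.

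For $j=0,1,2,3$, \emph{block} $j$ consists of $A_{3j},A_{3j+1},A_{3j+2}$. Its \emph{input} is the target of $A_{3j}$. Initially, everyone in blocks $0$ and $1$ plays zero, and everyone in blocks $2$ and $3$ plays one.

\emph{Timing of the sweeps.}
For each sweep $s=0,1,\dots$, give every player an independent uniform phase in $[0,1]$ and update her at time $s$ plus that phase. This generates random reshuffling. We also draw unused phases for $s=-1$.

Let $\delta=10^{-3}$. Call $s$ \emph{good} if the following holds for every group and every axis-parallel rectangle in $[0,1]^2$: the fraction of members whose pair of phases in sweeps $s$ and $s+1$ lies in the rectangle is within $\delta$ of its area. Approximate rectangles from inside and outside on a fixed finite grid, and apply Hoeffding's inequality with a union bound. This shows that each $s$ is good with probability at least $1-C_3e^{-c_4n}$. For now, assume that all sweeps under discussion are good.

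\emph{Response of one group.}
Suppose that a group's target changes at time $s+a$, where $a\in[0,1]$, and then stays fixed. Suppose also that all members hold the old value at that time. The fraction that has switched is nondecreasing, and it is within $\delta$ of
\begin{equation}
\begin{cases}
b-a&\text{at time }s+b,\quad a\le b\le1,\\
1-a(1-b)&\text{at time }s+1+b,\quad 0\le b\le1.
\end{cases}
\label{eq:switch}
\end{equation}
Everyone has switched by time $s+2$. If the group is $A_g$, the next group's target changes exactly once. It does so when the switched fraction passes $\theta_g$ for a change to one, and when it passes $1-\theta_g$ for a change to zero.

\emph{Response of one block.}
Suppose that all members of a block hold the old value, and that its input changes at a time in $s+[0.85,1]$ and then stays fixed until $s+4$. For each of its groups, the table gives the level that the switched fraction must pass and an interval that contains the time when it does.
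\[
\begin{array}{c|cc|cc}
&\multicolumn{2}{c|}{\text{change to one}}&\multicolumn{2}{c}{\text{change to zero}}\\
\text{group}&\text{level}&\text{time}&\text{level}&\text{time}\\ \hline
\text{first}&1/2&s+1+[0.41,0.51]&1/2&s+1+[0.41,0.51]\\
\text{second}&1/20&s+1+[0.45,0.57]&19/20&s+2+[0.87,0.91]\\
\text{third}&19/20&s+2+[0.88,0.92]&1/20&s+2+[0.91,0.97]
\end{array}
\]
Each row follows from \eqref{eq:switch}, with $a\in[0.85,1]$ for the first row and with $a$ in the range given by the preceding row for the others.
\begin{itemize}[leftmargin=*]
\item At level $1/2$, formula \eqref{eq:switch} is at most $0.4985$ at the left end of the interval and at least $0.51$ at the right end.
\item At level $1/20$, the corresponding bounds are $0.04$ and $0.06$ in both columns.
\item At level $19/20$, they are $0.947$ and $0.954$ in both columns.
\end{itemize}
Every margin exceeds $\delta$. Hence, for either direction of change, the input of the next block changes at a time in $s+2+[0.85,1]$. The whole block has switched by time $s+4$.

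\emph{The two waves.}
The initial profile has the form just described for blocks $0$ and $2$, with $s=-1$ and an input change at time $s+1=0$. Blocks $1$ and $3$ agree with their inputs. By induction in order of time, for each $r\ge0$ the inputs of blocks $r$ and $r+2$ (modulo four) change at times in $2r-1+[0.85,1]$, and no other input changes occur. The hypotheses of the block analysis hold at every stage: a block whose input changes in $s+[0.85,1]$ has finished switching by $s+4$, and its next input change comes no earlier than $s+4.85$.

It follows that if sweeps $-1,\dots,K+6$ are good, then some player changes her action after time $K$. Since Nash equilibria are absorbing, none has been reached by time $K$. The probability that one of these sweeps is not good is at most $C_3(K+8)e^{-c_4n}$. Taking $c=c_4/3$ and $K=\lceil e^{cn}\rceil$ completes the proof for large $n$. \qed

\end{document}
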